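# The Bias of SOFT Top-$k$ Operators: Exact Worst Case and Two-Sided Bounds for Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOFT top-$k$ operator of Xie et al. (2020) makes selection differentiable by solving an Entropic Optimal Transport (EOT) problem. The price is a bias, i.e., a distance between the smoothed and the exact output. Existing guarantees bound this bias from above only, and they are either linear in the regularization $\epsilon$ or exponential with a rate that deteriorates with the number of scores. We first compute the exact worst-case Frobenius bias for every input size, $k$, score gap and $\epsilon$. We then determine the bias of every individual input up to absolute constants, with no gap assumption and no restriction on $\epsilon$. This estimate holds in all $\ell_p$ norms, for all Monge costs, and for the top-$k$, sorted top-$k$ and sorting operators alike. For the last two it reduces to a closed formula.

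## 1 Introduction

Nearest neighbor classifiers, beam search and sparse attention all select the $k$ smallest of $n$ scores. To train such models by gradient methods, Xie et al. (2020) write the selection as an optimal transport plan $\Gamma^*$ and replace it by the entropic plan $\Gamma^{*,\epsilon}$. A model trained with one plan is often deployed with the other, so we need to know how far apart they are.

Let $g$ be the gap between the $k$-th and $(k+1)$-th smallest scores. Theorem 2 of Xie et al. (2020) states that

$$\|\Gamma^{*,\epsilon}-\Gamma^*\|_{\rm F}\le \frac{\epsilon\ln(2n)}{ng}.\tag{1}$$

As we explain in Section 2.3, (1) fails for large $n$, and its proof gives $\epsilon\ln(2n)/g$. The general theorem of Weed (2018) gives an exponential bound, of order $e^{-2g/(n\epsilon)}$, but only when $\epsilon$ is below order $g/n$. Both bounds see the input through a single gap. They become uninformative when two scores at the boundary nearly tie, even if all other scores are classified accurately.

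In this work, we determine the bias. Section 2 contains three results.

1. Theorem 1 gives the smallest possible right-hand side in (1). It is at most $\sqrt{2/n}/(1+e^{g/\epsilon})$, which improves Weed's exponent by a factor $n/2$.
2. Theorem 2, our main result, gives an explicit vector whose norm matches the bias from above and below on every input. The constants do not depend on $n$, $k$, $\epsilon$ or the scores.
3. Theorem 3 gives a closed two-sided formula for the sorted SOFT top-$k$ operator, for which Xie et al. state no bound.

Section 3 explains how to evaluate the estimates, and Section 4 works out an example.

**Notations.** We write $\|\cdot\|_p$ for the entrywise $\ell_p$ norm, so $\|\cdot\|_{\rm F}=\|\cdot\|_2$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The symbols $\asymp$ and $O(\cdot)$ hide absolute constants only. We identify $f\in\mathbb R^n$ with the step function $f(u)=f_{\lceil u\rceil}$ on $(0,n]$, extended by zero, and do the same for matrices. The Lebesgue measure of $S$ is $|S|$. An integral whose lower limit exceeds its upper limit is zero.

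## 2 Bias of SOFT Top-$k$ Operators

### 2.1 Problem Statement

Label the scores so that $x_1\le\dots\le x_n$, breaking ties arbitrarily. Fix anchors $y_1<\dots<y_m$, $m\ge2$, with positive integer capacities $n_1,\dots,n_m$ summing to $n$. For $\epsilon>0$ and a cost matrix $C$, the entropic plan is

$$\Gamma^{*,\epsilon}=\operatorname*{argmin}_{\Gamma\ge0}\ \langle C,\Gamma\rangle+\epsilon\sum_{i,a}\Gamma_{ia}\ln\Gamma_{ia},\quad\text{s.t.}\quad \sum_a\Gamma_{ia}=\frac1n,\quad\sum_i\Gamma_{ia}=\frac{n_a}n.$$

We assume that $C$ is a *Monge* matrix, i.e.,

$$\Delta(i,j;a,b):=C_{ib}+C_{ja}-C_{ia}-C_{jb}\ge0\qquad\text{for } i\le j,\ a\le b.$$

This holds whenever $C_{ia}$ is a convex function of $x_i-y_a$. The squared cost $C_{ia}=(x_i-y_a)^2$ gives $\Delta=2(x_j-x_i)(y_b-y_a)$. With the squared cost, $y_a=a-1$ and $1\le k<n$, we obtain three operators:

- *SOFT top-$k$* has capacities $(k,n-k)$.
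- *Sorted SOFT top-$k$* has $k+1$ anchors with capacities $(1,\dots,1,n-k)$.
- *Sinkhorn sorting* (Cuturi et al., 2019) is the sorted operator with $k=n-1$.

Let $c_r=n_1+\dots+n_r$ and $c_0=0$. We call $c_1,\dots,c_{m-1}$ the *cuts* and $B_a=(c_{a-1},c_a]$ the *buckets*. We write $\beta(u)=a$ for $u\in B_a$. The exact plan $\Gamma^*$ has entries $1/n$ at the positions $(i,\beta(i))$ and zeros elsewhere. It solves the unregularized problem (Hoffman, 1963).

Set $P=n\Gamma^{*,\epsilon}$. The bias of the $i$-th score is $\delta_i=1-P_{i,\beta(i)}$. Row $i$ of $P-n\Gamma^*$ has one entry $-\delta_i$, and its other entries are positive with sum $\delta_i$. Hence

$$\|\delta\|_p\le n\|\Gamma^{*,\epsilon}-\Gamma^*\|_p\le2^{1/p}\|\delta\|_p,\tag{2}$$

with equality on the right if $m=2$ or $p=1$.

### 2.2 Parameterizing the Bias by Swaps

For $i\le j$, the weight of exchanging the anchors of scores $i$ and $j$ is

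$$K_{ij}=\exp\big(-\Delta(i,j;\beta(i),\beta(j))/\epsilon\big).$$

We will use the following standard facts.

**Proposition 1.** For $i\le j$ and $a\le b$,

$$P_{ib}P_{ja}=P_{ia}P_{jb}\,e^{-\Delta(i,j;a,b)/\epsilon}\le P_{ia}P_{jb}.\tag{3}$$

The quantity $\Delta(i,j;a,b)$ is nondecreasing under enlargement of $[i,j]$ and $[a,b]$. In particular, $K(u,v)\in(0,1]$ is nondecreasing in $u$ and nonincreasing in $v$. Moreover,

$$K(u,v')K(u',v)\le K(u,v)K(u',v')\qquad\text{for }u\le u'\le v\le v'.\tag{4}$$

*Proof.* The optimality conditions give $P_{ia}=e^{(\xi_i+\zeta_a-C_{ia})/\epsilon}$ for some vectors $\xi,\zeta$ (Cuturi, 2013). This implies (3).

By telescoping, $\Delta(i,j;a,b)$ is the sum of the nonnegative numbers $\Delta(i',i'+1;a',a'+1)$ over the integer points of $[i,j)\times[a,b)$. This proves monotonicity.

Finally, let $R_{ij}=[i,j)\times[\beta(i),\beta(j))$ and $i\le i'\le j\le j'$. Then $R_{ij}\cap R_{i'j'}=R_{i'j}$ and $R_{ij}\cup R_{i'j'}\subset R_{ij'}$, which gives (4). ∎

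### 2.3 The Exact Worst Case

**Theorem 1.** For the SOFT top-$k$ operator, let $g=x_{k+1}-x_k$ and $\kappa=n/(2\sqrt{k(n-k)})$. Then

$$\|\Gamma^{*,\epsilon}-\Gamma^*\|_{\rm F}\le\frac{\sqrt{2/n}}{\kappa+\sqrt{\kappa^2-1+e^{2g/\epsilon}}}\le\frac{\sqrt{2/n}}{1+e^{g/\epsilon}}.\tag{5}$$

The first inequality is an equality when $x_1=\dots=x_k$ and $x_{k+1}=\dots=x_n$.

The proofs of all theorems are in Appendix A. Since $\Gamma^{*,\epsilon}$ is continuous in the scores, for $g>0$ the middle term is also the supremum over distinct scores with gap $g$. No smaller bound in terms of $n,k,g,\epsilon$ is possible.

**Remark.** For $n=400$, $k=200$ and $g=\epsilon$, this supremum exceeds $0.019$, while the right side of (1) is below $0.017$. So (1) does not hold as stated. The cause is in Lemma 3 of the arXiv version of Xie et al., where the cost difference between two vertices omits the factor $1/n$ carried by their entries. Restoring it yields the bound $\epsilon\ln(2n)/g$. Since $s/(1+e^s)<0.28$ for $s\geq0$, (5) implies the bound $0.4\,\epsilon/(g\sqrt n)$. Even this weakening improves the corrected bound by a factor of order $\sqrt n\ln n$.

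### 2.4 The Bias of Every Input

We return to arbitrary capacities and Monge costs. For each cut $c_r$, define

$$Z_r(t)=\int_0^{c_r-t}\!\!\int_{c_r+t}^nK(u,v)\,dv\,du,\qquad\text{and let } t_r>0 \text{ solve }\quad t_r^2=Z_r(t_r).\tag{6}$$

The function $Z_r$ is continuous and nonincreasing. It is positive at $0$ and vanishes at $\min(c_r,n-c_r)$. So $t_r$ exists, is unique, and is smaller than $\min(c_r,n-c_r)$.

The number $t_r$ estimates the mass that crosses the cut. Equal masses cross in the two directions, and (3) expresses their product through swap weights. Trimming a length $t$ from each side accounts for the mass that has already moved.

We distribute this estimate over the scores by setting

$$h_r(w)=\begin{cases}\dfrac1{t_r}\displaystyle\int_{c_r+t_r}^nK(w,v)\,dv,&w\le c_r,\\[3mm]\dfrac1{t_r}\displaystyle\int_0^{c_r-t_r}K(u,w)\,du,&w>c_r.\end{cases}$$

With $h_0=h_m=0$ and $t_0=t_m=0$, let

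$$\hat\delta_i=\min\{1,\ h_{\beta(i)-1}(i)+h_{\beta(i)}(i)\},\qquad T=\sum_{a=1}^m\min\{n_a,\ t_{a-1}+t_a\}.$$

**Theorem 2.** For all positive integer capacities, every Monge cost and every $\epsilon>0$, the following hold.

(i) For every symmetric norm,

$$\tfrac1{41}\|\hat\delta\|\le\|\delta\|\le6\cdot10^4\,\|\hat\delta\|.$$

In particular, $\|\Gamma^{*,\epsilon}-\Gamma^*\|_p\asymp\|\hat\delta\|_p/n$ for all $p\in[1,\infty]$.

(ii) $T/11\le\|\delta\|_1\le4T$.

(iii) If $T\le1/16$, then $\delta_i=(1+O(T))\,\hat\delta_i$ for every $i$.

Thus no other bound can improve on (i) by more than an absolute factor, on any input. When the total bias is small, (iii) also gives the leading constant for each score.

### 2.5 Sorted SOFT Top-$k$ Operator

For the sorted operator, equation (6) can be eliminated. For $r=1,\dots,k$, let

$$\eta_r=\min\bigg\{1,\ \max\bigg(e^{-(x_{r+1}-x_r)/\epsilon},\ \Big(\sum_{j>k}e^{-2(k+1-r)(x_j-x_r)/\epsilon}\Big)^{1/2}\bigg)\bigg\}.$$

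**Theorem 3.** For the sorted SOFT top-$k$ operator, every input, every $\epsilon>0$ and every $p\in[1,\infty]$,

$$\frac{\|\eta\|_p}{12\,n}\le\|\Gamma^{*,\epsilon}-\Gamma^*\|_p\le\frac{24\,\|\eta\|_p}{n}.$$

The two terms in $\eta_r$ describe confusion with the next score and confusion with the whole pool of rejected scores.

For Sinkhorn sorting, the second term never exceeds the first. Therefore

$$n^2\|\Gamma^{*,\epsilon}-\Gamma^*\|_{\rm F}^2\asymp\sum_{r=1}^{n-1}e^{-2(x_{r+1}-x_r)/\epsilon}.$$

For general $k$, consider inputs whose first $k$ consecutive gaps are at least $g$. Every $\eta_r$ is maximized by $x_i=g\min(i,k+1)$, so the worst case over these inputs is

$$\sup\ n^2\|\Gamma^{*,\epsilon}-\Gamma^*\|_{\rm F}^2\asymp ke^{-2g/\epsilon}+\sum_{j=1}^k\min\big\{1,(n-k)e^{-2j^2g/\epsilon}\big\}.$$

## 3 Efficient Evaluation

None of these estimates requires Sinkhorn iterations. We count arithmetic operations, exponentials and square roots after sorting.

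**General capacities.** Given the two-dimensional prefix sums of $K$, each value $Z_r(t)$ costs $O(1)$. The function $Z_r$ is a polynomial of degree at most two between consecutive integers. So $t_r$ is found by a binary search and one quadratic equation. The vector $\hat\delta$ costs $O(n^2)$ in total, independently of $\epsilon$.

**Top-$k$ operators.** For SOFT top-$k$, we have $K_{ij}=e^{2x_i/\epsilon}e^{-2x_j/\epsilon}$ across the cut, which reduces the cost to $O(n)$. For the sorted operator, $\eta$ costs $O(nk)$.

## 4 Example: Equally Spaced Scores

Apply SOFT top-$k$ to $x_i=ig$ with $g>0$, and let $\ell=\min(\epsilon/g,k,n-k)$. Then

$$n\|\Gamma^{*,\epsilon}-\Gamma^*\|_1\asymp\begin{cases}e^{-g/\epsilon},&\epsilon\le g,\\ \ell,&\epsilon\ge g.\end{cases}$$

To see this, we apply Theorem 2(ii) with $T=2t_1$. Summing geometric series gives $t_1\le\sqrt{Z_1(0)}\le1/(2\sinh(g/\epsilon))$. Together with $t_1<\min(k,n-k)$, this proves both upper bounds.

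If $\epsilon\le g$, then $t_1<1/2$, so $t_1^2\ge Z_1(1/2)\ge e^{-2g/\epsilon}/4$. If $\epsilon\ge g$, then $K\ge e^{-6}$ on $(k-\ell,k]\times(k,k+\ell]$. Hence $Z_1(\ell/2)\ge e^{-6}\ell^2/4$ and $t_1\ge e^{-3}\ell/2$.

One formula thus covers the exponential, linear and saturated regimes.

## 5 Related Work

The operators are due to Xie et al. (2020) and Cuturi et al. (2019). Up to scaling, SOFT top-$k$ is the projection layer of Amos et al. (2019), whose output is a shifted sigmoid. The order $e^{-g/\epsilon}$ can be read off that representation, and the contribution of Theorem 1 is the exact extremal value. Two-level inputs are also extremal for the different problem of truncating a softmax (arXiv:2512.07647). With more anchors, the plan depends on $m-1$ coupled dual variables rather than one shift.

Cominetti and San Martín (1994) prove asymptotic exponential convergence for entropically penalized linear programs. Weed (2018, Corollary 1) makes it non-asymptotic. For top-$k$ with $g>0$, his bound is

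$$\|\Gamma^{*,\epsilon}-\Gamma^*\|_1\le2\exp\big(1+R_H-2g/(n\epsilon)\big)$$

whenever the exponent is nonpositive, where $R_H\in[0,\ln2]$ is the entropic radius of the feasible set. He also shows that a loss of order $n$ is unavoidable for general assignment costs. We remove this loss for Monge costs, and obtain matching lower bounds on each input.

When a marginal has a density, rates in $\epsilon$ are known under regularity assumptions. See Altschuler et al. (2021) and Delalande (2021) for the semi-discrete case, and Carlier et al. (2022) for the continuous case. These results apply in any dimension. Ours use the order structure of the line, and need no regularity.

Identity (3) is the two-point case of the cyclical invariance that Bernton et al. (2022) use to prove large deviations. Cuturi et al. (2020) use stochastic monotonicity of Sinkhorn plans for submodular costs. Our proofs also borrow the single-crossing argument of total positivity (Karlin, 1968) and the covering argument behind the Hardy–Littlewood maximal inequality. To our knowledge, the estimate (6) and the two-sided bounds are new.

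## 6 Discussion

**Choice of regularization.** Theorem 1 can be inverted exactly. For $\tau>0$, put $w=\sqrt{2/n}/\tau$. The Frobenius bias is at most $\tau$ on all inputs with gap $g$ if and only if $e^{2g/\epsilon}\ge w^2-2\kappa w+1$. Theorems 2 and 3 allow $\epsilon$ to be chosen for the input at hand instead.

**Limitations.** The upper constant in Theorem 2(i) is large and has not been optimized. Theorem 2(ii) and Theorems 1 and 3 are better suited to numerical guarantees. All results concern the exact EOT solution with uniform score weights and integer capacities. Stopping Sinkhorn's algorithm early adds a separate error.

## References

- J. Altschuler, J. Niles-Weed, A. Stromme. Asymptotics for semi-discrete entropic optimal transport. arXiv:2106.11862, 2021.
- B. Amos, V. Koltun, J. Z. Kolter. The limited multi-label projection layer. arXiv:1906.08707, 2019.
- E. Bernton, P. Ghosal, M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Math. J.*, 2022.
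- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. arXiv:2206.03347, 2022.
- R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Programming* 67, 1994.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- M. Cuturi, O. Teboul, J.-P. Vert. Differentiable ranks and sorting using optimal transport. arXiv:1905.11885, 2019.
- M. Cuturi, O. Teboul, J. Niles-Weed, J.-P. Vert. Supervised quantile normalization for low-rank matrix approximation. arXiv:2002.03229, 2020.
- A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. arXiv:2110.12678, 2021.
- A. J. Hoffman. On simple linear programming problems. *Proc. Sympos. Pure Math.* 7, 1963.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
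- J. Weed. An explicit analysis of the entropic penalty in linear programming. arXiv:1806.01879, 2018.
- Y. Xie, H. Dai, M. Chen, B. Dai, T. Zhao, H. Zha, W. Wei, T. Pfister. Differentiable top-$k$ operator with optimal transport. arXiv:2002.06504, 2020.
- *A mathematical theory of top-$k$ sparse attention via total variation distance.* arXiv:2512.07647, 2025.

## Appendix A: Theoretical Guarantees

Write $\delta=\delta^++\delta^-$, where $\delta_i^+=\sum_{b>\beta(i)}P_{ib}$. Reversing the order of both rows and columns preserves the Monge property and exchanges $\delta^+$ with $\delta^-$. We call this *reflection*.

For $i\le j$ in $B_r$, summing (3) over $a\le r<b$ gives $\delta_i^+(1-\delta_j^+)\le(1-\delta_i^+)\delta_j^+$. So $\delta^+$ is nondecreasing on each bucket. By reflection, $\delta^-$ is nonincreasing on each bucket.

The mass crossing the $r$-th cut is

$$M_r=\sum_{i\le c_r}\sum_{b>r}P_{ib}=\sum_{j>c_r}\sum_{a\le r}P_{ja},\qquad M_0=M_m=0.$$

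The two sums agree by the marginal constraints. When $r$ is fixed, we abbreviate $c=c_r$, $t=t_r$ and $M=M_r$.

### A.1 The Worst Case

**Theorem 1** (restated). The SOFT top-$k$ operator satisfies (5), and two-level inputs attain the first bound.

*Proof.* Let $\alpha=\delta_k$ and $\gamma=\delta_{k+1}$. These are the largest values of $\delta$ in the two buckets, and $\delta$ sums to $M_1$ on each bucket. Hence

$$\|\delta\|_2^2\le M_1(\alpha+\gamma)\le\min\{k\alpha,(n-k)\gamma\}\,(\alpha+\gamma).\tag{7}$$

By (3), the point $(\alpha,\gamma)\in(0,1)^2$ lies on the curve

$$\alpha\gamma=e^{-2g/\epsilon}(1-\alpha)(1-\gamma).$$

On this curve $\alpha+\gamma\le1$. Parameterize it by $\theta=\ln\frac\alpha{1-\alpha}$, so that $\alpha'=\alpha(1-\alpha)$ and $\gamma'=-\gamma(1-\gamma)$. Since $\gamma\le1-\alpha$,

$$\frac{d}{d\theta}\big[\alpha(\alpha+\gamma)\big]=\alpha\big[2\alpha(1-\alpha)-\alpha\gamma+\gamma^2\big]>0.$$

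By symmetry, $\gamma(\alpha+\gamma)$ is decreasing. The right side of (7) is therefore largest at the unique point of the curve where $k\alpha=(n-k)\gamma$.

Write this common value as $\sqrt{k(n-k)}/w$ with $w>0$. The equation of the curve becomes $w^2-2\kappa w+1=e^{2g/\epsilon}$, so

$$w=\kappa+\sqrt{\kappa^2-1+e^{2g/\epsilon}}.$$

At this point the right side of (7) equals $n/w^2$. Now (2) gives the first inequality in (5), and $\kappa\ge1$ gives the second.

For a two-level input, $\delta$ is constant on each bucket. Then $M_1=k\alpha=(n-k)\gamma$, and the first bound is attained. ∎

### A.2 Mass Crossing a Cut

First, we bound $M_r$ from above. Define a density on $(0,n]^2$ by

$$\pi(u,v)=P_{\lceil u\rceil,\beta(v)}/n_{\beta(v)}.$$

Both of its marginals are Lebesgue measure.

**Lemma 1.** For $0\le s\le t_r$,

$$M_r\le2s+2\sqrt{Z_r(s)}.$$

In particular, $M_r\le4t_r$ and $M_r\le2\sqrt{Z_r(0)}$. Moreover, for $u\in B_r$,

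$$(M_r-s)\int_{c_r+s}^n\pi(u,v)\,dv\le2\int_{c_r+s}^nK(u,v)\,dv.\tag{8}$$

*Proof.* For $u,v\le c<u',v'$, Proposition 1 gives

$$\pi(u,v')\pi(u',v)\le\pi(u,v)\pi(u',v')\,K\big(\max(u,v),\min(u',v')\big).\tag{9}$$

Let $L=(0,c-s]$ and $R=(c+s,n]$. A strip of width $s$ has mass $s$, so $L\times R$ and $R\times L$ each have mass at least $M-2s$.

Bound the last factor in (9) by $K(u,u')+K(u,v')+K(v,u')+K(v,v')$, and integrate over $u,v\in L$ and $u',v'\in R$. The marginals are Lebesgue measure, so each of the four terms contributes at most $Z_r(s)$. Thus $(M-2s)_+^2\le4Z_r(s)$.

If $u\in B_r$, then $\beta(v)\le\beta(u)$ for all $v\le c$. So (9) also holds with last factor $K(u,\min(u',v'))\le K(u,u')+K(u,v')$. Integrate over $v\in(0,c]$ and $u',v'\in R$. Since $R\times(0,c]$ has mass at least $M-s$, we obtain (8). ∎

Second, we show that the reverse bound can fail only next to an interval on which the bias is already large. Let $\rho_r\ge0$ be the largest length of an interval $I\subset[0,n]$ that has $c_r$ as an endpoint and satisfies $\int_I\delta\ge|I|/2$. Set $\rho_0=\rho_m=0$ and

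$$\Omega=\bigcup_{r=1}^{m-1}[c_r-\rho_r,\ c_r+\rho_r]\subset\mathbb R.$$

**Lemma 2.**

(a) $\int_\Omega\delta\ge|\Omega|/8$.

(b) $Z_r(\rho_r)\le4M_r^2$. Consequently, $t_r\le\max(\rho_r,2M_r)$.

(c) If $\rho_r\le t_r$, then $(1-\delta)h_r\le8\delta^+$ on $B_r$ and $(1-\delta)h_r\le8\delta^-$ on $B_{r+1}$.

*Proof.* (a) Each interval $J$ in the definition of $\Omega$ satisfies $\int_J\delta\ge|J|/4$. A minimal subfamily with the same union covers each point at most twice. Summing over that subfamily gives $|\Omega|\le8\int_\Omega\delta$.

(b) Fix $i\le c$ and expand $M\sum_{b>r}P_{ib}=\sum_{j>c}\sum_{a\le r<b}P_{ib}P_{ja}$. Keeping only the terms with $a=\beta(i)$ and $b=\beta(j)$, we get from (3)

$$M\sum_{b>r}P_{ib}\ge(1-\delta_i)\sum_{j>c}K_{ij}(1-\delta_j).\tag{10}$$

By the definition of $\rho_r$, we have $\int_c^{c+s}(1-\delta)\ge(s-\rho_r)_+/2$ for $0\le s\le n-c$. Integrating over level sets, every nonincreasing $f\ge0$ satisfies

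$$\int_c^nf\,(1-\delta)\ge\frac12\int_{c+\rho_r}^nf.\tag{11}$$

The reflected inequality holds to the left of $c$. Sum (10) over $i\le c$ and apply these two inequalities, one in each variable. This gives $M^2\ge Z_r(\rho_r)/4$. If $t>\rho_r$, it follows that $t^2=Z_r(t)\le4M^2$.

(c) For $i\in B_r$, (10) and (11) give $M\delta_i^+\ge(1-\delta_i)\,t\,h_r(i)/2$. Now use $M\le4t$. The second claim follows by reflection. ∎

Third, we relate the crossing mass to the bias within a bucket.

**Lemma 3.** Let $D_a=\int_{B_a}\delta$ and $S_a=M_{a-1}+M_a$. Then

$$\frac{n_aS_a}{n_a+S_a}\le D_a\le\min(n_a,S_a).$$

*Proof.* Merge the rows of $P$ into three groups $-,0,+$, consisting of those before, in and after bucket $a$. Merge the columns likewise, and call the resulting $3\times3$ matrix $Q$. Then

$$Q_{00}=n_a-D_a,\qquad Q_{0-}+Q_{0+}=Q_{-0}+Q_{+0}=D_a,\qquad S_a=D_a+Q_{-+}+Q_{+-}.$$

This gives the upper bound. Summing (3) gives $Q_{-+}Q_{00}\le Q_{-0}Q_{0+}$ and $Q_{+-}Q_{00}\le Q_{0-}Q_{+0}$. Hence $(S_a-D_a)(n_a-D_a)\le D_a^2$, which rearranges to the lower bound. ∎

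### A.3 Two-Sided Bounds

The function $h_r$ is nondecreasing to the left of $c_r$ and nonincreasing to the right. By (6),

$$\int_0^{c_r-t_r}h_r=\int_{c_r+t_r}^nh_r=t_r.\tag{12}$$

Let $H=\{u\in(0,n]:\hat\delta(u)\ge1/2\}$.

**Lemma 4.** Let $1\le r<m$.

(a) If $n_r\le t_r$, then $B_r\subset H$.

(b) If $0<s\le t_r$ and $h_r(c_r+s)\ge1$, then $(c_r,c_r+s]\subset H$.

*Proof.* Take two cuts $c_r,c_{r'}$ at distance $d$. Inclusion of the domains of integration gives $Z_{r'}(t_r+d)\le Z_r(t_r)\le(t_r+d)^2$, so $t_{r'}\le t_r+d$. By symmetry,

$$|t_r-t_{r'}|\le|c_r-c_{r'}|.\tag{13}$$

(a) Since $t_1<n_1$, we have $r\ge2$. Also $c-t\le c_{r-1}$, and $t_{r-1}\le2t$ by (13). Fix $w\in B_r$. By (4) and $K(w,w)=1$, we have $K(u,v)\le K(u,w)K(w,v)$ for $u\le w\le v$. Therefore

$$t^2=Z_r(t)\le t\,h_r(w)\int_0^{c_{r-1}}K(u,w)\,du\le t\,h_r(w)\,t_{r-1}\big(h_{r-1}(w)+1\big).$$

Thus $h_r(w)(1+h_{r-1}(w))\ge1/2$. Either $h_r(w)\ge1$, or this inequality gives $h_r(w)+h_{r-1}(w)\ge1/2$. In both cases $w\in H$.

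(b) Fix $w\in(c,c+s]$ and let $r'=\beta(w)-1$, so that $c\le c_{r'}<c+s$. By (13), $t_{r'}\le2t$ and $c_{r'}-t_{r'}\ge c-t$. Hence

$$h_{r'}(w)\ge\frac1{2t}\int_0^{c-t}K(u,c+s)\,du=\frac{h_r(c+s)}2\ge\frac12.\qquad∎$$

For a nonnegative function $f$, let $N_s(f)=\sup_{|S|\le s}\int_Sf$. This quantity is subadditive in $f$, and is nondecreasing and concave in $s$. Write $\phi\preceq f$ if $N_s(\phi)\le N_s(f)$ for all $s\ge0$. For nonnegative vectors this is weak majorization, which implies $\|\phi\|\le\|f\|$ in every symmetric norm (Bhatia, 1997, Chapter IV).

**Lemma 5.**

(a) Suppose $0\le\phi\le1$, $\int\phi\le A|S|$ and $\int_Sf\ge\lambda|S|$, where $f\geq0$, $A\ge1$ and $\lambda>0$. Then $\phi\preceq(A/\lambda)f$.

(b) Suppose $f_1,f_2>0$ on $(0,d]$, the ratio $f_2/f_1$ is nondecreasing, and $\int_0^df_1\le\int_0^df_2$. Then $f_1(d)\le f_2(d)$, and $\int_w^df_1\le\int_w^df_2$ for all $w\in[0,d]$.

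*Proof.* (a) We have $N_s(\phi)\le A\min(s,|S|)$. Concavity and monotonicity give $N_s(f)\ge\lambda\min(s,|S|)$.

(b) The difference $f_2-f_1$ is negative on an initial interval, possibly empty, and nonnegative afterwards. Its total integral is nonnegative, and both claims follow. ∎

**Theorem 2** (restated). (i) $\|\hat\delta\|/41\le\|\delta\|\le6\cdot10^4\|\hat\delta\|$ in every symmetric norm. (ii) $T/11\le\|\delta\|_1\le4T$. (iii) If $T\le1/16$, then $\delta_i=(1+O(T))\hat\delta_i$ for all $i$.

*Proof of (i), lower bound.* On each bucket, $\hat\delta$ involves at most two terms $h_r$. Let $\psi$ be the sum of those with $\rho_r\le t_r$, and let $\phi$ be the sum of the others, each sum truncated at $1$. Then $\hat\delta\le\psi+\phi$. Lemma 2(c) gives

$$\psi\le\min\{1,8\delta/(1-\delta)\}\le9\delta.$$

If $\rho_r>t_r$ and $B$ is a bucket adjacent to $c_r$, then (12) gives

$$\int_B\min(1,h_r)\le\min(|B|,2t_r)\le2|B\cap\Omega|.$$

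So $\int\phi\le4|\Omega|$. Lemmas 2(a) and 5(a) yield $\phi\preceq32\delta$. Hence $\hat\delta\preceq41\delta$.

*Proof of (i), upper bound.* We treat $\delta^+$, which vanishes on $B_m$. Put $s_r=t_r/64$ and classify the buckets $B_r$, $r<m$, as follows.

- Type I: $n_r\le t_r$, or $h_r(c_r-t_r)\ge1$, or $h_r(c_r+s_r)\ge1$.
- Type II: not of type I, and $M_r<2s_r$.
- Type III: all others.

Let $\phi_{\rm I},\phi_{\rm II},\phi_{\rm III}$ be the restrictions of $\delta^+$ to the buckets of each type. We repeatedly use $\int_{B_r}\delta^+\le M_r\le4t_r$.

*Type I.* If $n_r\le t_r$, then $B_r\subset H$ by Lemma 4(a). If $n_r>t_r$ and $h_r(c_r-t_r)\ge1$, then $(c_r-t_r,c_r]\subset B_r\cap H$. In both cases, $\int_{B_r}\delta^+\le4|B_r\cap H|$.

Each remaining bucket of type I has $n_r>t_r$ and $\int_{B_r}\delta^+\le256s_r$. By Lemma 4(b), the interval $(c_r,c_r+s_r]$ lies in a maximal interval $(z,z+\ell]$ of $H$. Then $(c_r-s_r,c_r]\subset(z-\ell,z+\ell]$. The intervals $(c_r-s_r,c_r]\subset B_r$ are disjoint, so these $s_r$ sum to at most $2|H|$.

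Altogether $\int\phi_{\rm I}\le516|H|$. Lemma 5(a) with $S=H$ gives

$$\phi_{\rm I}\preceq1032\,\hat\delta.$$

*Type II.* Here $2M_r<t_r$, so $t_r\le\rho_r$ by Lemma 2(b). Since also $t_r<n_r$, we have $|B_r\cap\Omega|\ge t_r>32M_r$. Thus

$$\int\phi_{\rm II}\le|\Omega|/32.$$

*Type III.* Fix such an $r$ and write $s=s_r$, so that $M\ge2s$. For $u\in(0,c]$, let

$$f_1(u)=\int_c^{c+s}\pi(u,v)\,dv,\qquad f_2(u)=\int_{c+s}^n\pi(u,v)\,dv,\qquad\chi(u)=K(u,c+s).$$

By (3), the ratio $f_2/f_1$ is nondecreasing. Also $\int_0^cf_1\le s\le M-s\le\int_0^cf_2$. On $B_r$ we have $\delta^+=f_1+f_2$, and (8) gives

$$f_2(u)\le\frac2s\int_{c+s}^nK(u,v)\,dv\le128\big(\chi(u)+h_r(u)\big).$$

Because $f_2\le1$, we may replace $h_r$ here by $\bar h=\min(1,h_r)$. Lemma 5(b) now gives, for $c_{r-1}\le w\le c$,

$$\int_w^c\delta^+\le2\int_w^cf_2\le256\int_w^c(\chi+\bar h).\tag{14}$$

Next, $h_r/\chi$ is nondecreasing on $(0,c]$ by (4). Since the bucket is not of type I,

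$$\int_0^{c-t}\chi=t\,h_r(c+s)<t=\int_0^{c-t}h_r,$$

and $h_r=\bar h$ on $(0,c-t]$. Apply Lemma 5(b) with $d=c-t$. It gives $\int_w^{c-t}\chi\le\int_w^{c-t}\bar h$ for $w\le c-t$. It also gives $\chi\le h_r$ at $c-t$, hence on $[c-t,c]$. As $\chi\le1$, we have $\chi\le\bar h$ on that interval.

Therefore $\int_w^c\chi\le\int_w^c\bar h$ for all $w\in[0,c]$. Since $\bar h\le\hat\delta$ on $B_r$, (14) yields

$$\int_w^c\delta^+\le512\int_w^c\hat\delta\qquad(c_{r-1}\le w\le c).$$

Recall that $\delta^+$ is nondecreasing on $B_r$. Given any set $S$, replace each $S\cap B_r$ by the interval of the same measure ending at $c_r$. This does not decrease $\int_S\phi_{\rm III}$. Hence

$$\phi_{\rm III}\preceq512\,\hat\delta.$$

*Conclusion.* Apply the same decomposition to $\delta^-$ by reflection. We obtain $\delta=f+\phi$, where $f\ge0$ collects the parts of types I and III, and $\phi$ collects those of type II. They satisfy

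$$f\preceq3088\,\hat\delta,\qquad0\le\phi\le1,\qquad\int\phi\le|\Omega|/16.$$

By Lemma 2(a), $\int_\Omega f\ge|\Omega|/8-|\Omega|/16=|\Omega|/16$. Lemma 5(a) with $A=1$ gives $\phi\preceq16f$. Thus $\delta\preceq17f\preceq52496\,\hat\delta$. The statement about $\Gamma^{*,\epsilon}$ follows from (2).

*Proof of (ii).* Lemmas 1 and 3 give $D_a\le4\min(n_a,t_{a-1}+t_a)$, which proves the upper bound. Lemmas 2(b) and 3 give

$$\min(n_a,t_{a-1}+t_a)\le\min(n_a,2S_a)+\min(n_a,\rho_{a-1}+\rho_a)\le3D_a+|B_a\cap\Omega|.$$

Here we used $\min(n_a,2S_a)\le3n_aS_a/(n_a+S_a)$. Sum over $a$ and use $|\Omega|\le8\|\delta\|_1$.

*Proof of (iii).* Let $D=\|\delta\|_1\le4T\le1/4$. Since $T<1\le n_r$, every $t_r$ is at most $T$. Fix $r$, and put $\Sigma_i=\sum_{j>c}K_{ij}$ and $Z=Z_r(0)=\sum_{i\le c}\Sigma_i$. For $i\le c$, identity (3) gives

$$M\sum_{b>r}P_{ib}=\sum_{a\le r}P_{ia}\sum_{j>c}\sum_{b>r}P_{jb}\,e^{-\Delta(i,j;a,b)/\epsilon}.\tag{15}$$

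Set $i'=i$ if $a\le\beta(i)$, and $i'=c$ otherwise. By Proposition 1, the exponential is at most $K_{i'j}$ when $b=\beta(j)$, and it is always at most $K_{i',c+1}$. The inner double sum is therefore at most $(1+D)\Sigma_{i'}$.

So (15) is at most $(1+D)(\Sigma_i+\delta_i\Sigma_c)$, and the term $\delta_i\Sigma_c$ is absent when $i\in B_r$. Combining this with (10), and summing over $i\le c$ for the first estimate, we get

$$(1-D)^2Z\le M^2\le(1+D)^2Z,\qquad(1-D)^2\Sigma_i\le M\delta_i^+\le(1+D)\Sigma_i\quad(i\in B_r).$$

Since $t<1$, the definitions of $t$ and $h_r$ give

$$(1-t)^2Z\le t^2\le Z,\qquad(1-t)\Sigma_i\le t\,h_r(i)\le\Sigma_i.$$

Thus $\delta_i^+$ and $h_r(i)$ both equal $(1+O(T))\Sigma_i/\sqrt Z$ on $B_r$, with factors bounded away from zero. Reflection compares $\delta_i^-$ with $h_{\beta(i)-1}(i)$ in the same way. Finally, (12) gives $h_r\le t/(1-t)\le1/15$, so the truncation in $\hat\delta$ is inactive. ∎

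### A.4 The Sorted Operator

**Theorem 3** (restated). The sorted SOFT top-$k$ operator satisfies $\|\eta\|_p/12\le n\|\Gamma^{*,\epsilon}-\Gamma^*\|_p\le24\|\eta\|_p$.

*Proof.* It suffices to treat $p<\infty$ and take a limit. Here $c_r=r$ for $r\le k$. Let $z_r=\min(1,\sqrt{Z_r(0)})$ and $w_r=\min(1,M_r)$, with $w_0=0$.

We first show that $\eta_r\le z_r\le2\eta_r$. Put $\omega=K_{r,r+1}$ and $W=\sum_{j>k}K_{rj}$, so that $\eta_r^2=\min(1,\max(\omega,W))$. The first inequality is immediate, and so is the second when $\omega\ge1/4$.

Suppose $\omega<1/4$. For $i\le r<j$,

$$(x_j-x_i)(\beta(j)-i)\ge(x_j-x_r)(\beta(j)-r)+(x_{r+1}-x_r)(r-i).$$

Hence $K_{ij}\le\omega^{r-i}K_{rj}$. Also $K_{rj}\le\omega^{j-r}$ for $r<j\le k$. It follows that

$$Z_r(0)\le\tfrac43\big(\tfrac43\omega+W\big)\le4\max(\omega,W),$$

which proves the claim. Lemmas 1 and 3 now give, for $1\le r\le k$,

$$w_r\le2z_r\le4\eta_r,\qquad w_r/2\le\delta_r\le w_{r-1}+w_r.\tag{16}$$

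*Upper bound.* The numbers $\delta_i$ with $i>k$ lie in $[0,1]$ and sum to $M_k<k$. Removing $j$ rows removes at most $j$ units of mass, so $M_{k-j}\ge M_k-j$ for $0\le j<k$. By convexity,

$$\sum_{i>k}\delta_i^p\le\lfloor M_k\rfloor+(M_k-\lfloor M_k\rfloor)^p\le\|w\|_p^p.$$

With (2) and (16), we conclude that

$$n\|\Gamma^{*,\epsilon}-\Gamma^*\|_p\le\big(2(2^p+1)\big)^{1/p}\|w\|_p\le6\|w\|_p\le24\|\eta\|_p.$$

*Lower bound.* If $\rho_r=0$, then Lemma 2(b) and (16) give $z_r\le2w_r\le4\delta_r$.

If $\rho_r>0$, then $\rho_r\ge1$, because $\delta$ is constant on the unit intervals adjacent to $c_r$. In that case $B_r\subset\Omega$, so there are at most $|\Omega|$ such indices. Lemma 2(a) and Hölder's inequality give $|\Omega|^{1/p}\le8\|\delta\|_p$. Therefore

$$\|\eta\|_p\le\|z\|_p\le4\|\delta\|_p+|\Omega|^{1/p}\le12\|\delta\|_p,$$

and (2) completes the proof. ∎
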